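\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[paper=a4paper,margin=25mm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Planar SDEs with quasi-concave volatility control in one direction: optimal controllers for analytic drifts and a smooth counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Di Persio and Kuchling obtained optimal quasi-concave volatility controllers for uniformly elliptic SDEs and suggested that degenerate noise could be reached by approximation. We examine this for planar SDEs with $C_b^2$ coefficients, a square-integrable initial density and noise in the first coordinate only. The Fokker--Planck equation remains well-posed. If the second component of the drift is real analytic and some controller is admissible, an optimal one exists for all bounded continuous state costs and convex control costs. For $C^\infty$ coefficients this is false: for every horizon, every choice of control bounds and every convex control cost, we construct a problem whose infimum is not attained. The failure persists under uniformly small Lipschitz perturbations of the terminal cost.
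\end{abstract}

\section{Introduction}

This article concerns the problem
\begin{equation}\label{oc_sde}
 \text{minimize }\E\Big[\int_0^T g(X_t,Y_t)+h(u(t,X_t,Y_t))\,dt\Big]+\E g_0(X_T,Y_T)
\end{equation}
for the degenerate planar system
\begin{equation}\label{sde}
\begin{split}
 dX_t&=f_1(X_t,Y_t)\,dt+\sqrt{2u(t,X_t,Y_t)}\,\sigma(X_t,Y_t)\,dW_t,\\
 dY_t&=f_2(X_t,Y_t)\,dt.
\end{split}
\end{equation}
Given $0<\gamma_1<\gamma_2$ and $\gamma_3\ge0$, the feedback controller ranges over
\[
 \cU=\{u\in L^\infty((0,T)\times\R^2)\colon \gamma_1\le u\le\gamma_2,\ \partial_x^2(\sigma^2u)\le\gamma_3\text{ in distributions}\}.
\]
This is the class of quasi-concave controllers of Di Persio and Kuchling \cite{DK}, defined by $\sum_{i,j}D^2_{ij}(a_{ij}u)\le\gamma_3$, for the matrix $a=\operatorname{diag}(\sigma^2,0)$. For uniformly elliptic $a$, an optimal controller exists by \cite[Theorem 2.5]{DK}. In \cite[Section 2.1]{DK}, an extension to positive semidefinite $a$ by approximation is suggested and left open.

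We first recall what is known. The Fokker--Planck method of \cite{DK} goes back to Ani\c{t}a \cite{A}, who controls the drift. Ani\c{t}a and Di Persio \cite{AD} recently treated diffusion coefficients which depend on a smoothed controller, again under uniform ellipticity. Degenerate kinetic equations are studied in \cite{AACS}, but their noise is not controlled. If the second-order constraint is dropped and weak solutions are admitted, convexity yields optimal Markov controls without any ellipticity \cite{ENJ,La}. It is therefore natural to expect that ellipticity is only a technical assumption in \cite{DK}.

We show that it cannot be omitted. Under Assumption \ref{ass} below, our results are as follows.
\begin{itemize}
\item The Fokker--Planck equation is well-posed for every $u\in\cU$, with an energy estimate that is uniform in $u$ (Proposition \ref{prop:wp}).
\item An optimal controller exists if $\partial_xf_2\ne0$ a.e.\ on $\{\sigma\neq0\}$, and also if $\partial_xf_2\equiv0$. This covers every real analytic $f_2$ (Theorem \ref{thm:exist}).
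\item For all $T,\gamma_1,\gamma_2,\gamma_3$ and every convex $h$, there are $\sigma,f\in C_b^\infty$, a smooth initial density and smooth state costs for which no optimal controller exists (Theorem \ref{thm:main}). This is the main result.
\end{itemize}
The counterexample extends to all dimensions $d\ge2$, and there is none for $d=1$ (Remark \ref{rem:final}).

The mechanism is the following. The particle crosses two noisy strips, and between them it is delayed by $\phi(X)$, where $\phi$ vanishes on a half-line. The constraint hides $X$ from the controller almost completely, but it leaves the dependence on the arrival time free. Most particles are not delayed. For them it is best to use either maximal volatility in both strips or minimal volatility in both, and the better choice depends on the arrival time. An optimal controller must therefore switch between two regimes. The delayed particles create a repulsive interaction between nearby arrival times. Since $\phi$ is flat, this interaction is singular enough to exclude every measurable switching pattern.

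Several ingredients have precedents. Nonexistence caused by oscillating coefficients goes back to Murat \cite{Mu}. Here, the constraint prevents oscillations along the noise, which is why the elliptic problem is solvable. Randomization is known to help a decision maker with imperfect recall \cite{PR}, and information constraints need not survive weak limits \cite{YS}. Repulsive energies may prefer intermediate densities to sets \cite{BCT,FL}, and plateaus of a shear flow obstruct mixing \cite{CKR}. Our positive results adapt the commutator method of Le Bris and Lions \cite{LL} and a hypoelliptic estimate of the type proved by Bouchut \cite{Bo}. To our knowledge, the counterexample and the covariance inequality behind it (Lemma \ref{lem:cov}) are new.

Section \ref{sec:exist} contains the positive results and Section \ref{sec:counter} the counterexample. Two classical tools are stated in the Appendix.

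\subsubsection*{Notation}

The space $C_b^k$ consists of the functions whose derivatives of order at most $k$ are bounded and continuous. The heat kernel on $\R$ is $\Gamma_\theta(x)=(4\pi\theta)^{-1/2}e^{-x^2/(4\theta)}$. For a bounded interval $J$, we write $p_J$ for the mean of $p$ over $J$ and $\Cov_J(p,v)=(pv)_J-p_Jv_J$. Constants may change from line to line.

\section{Degenerate noise: Conditions for existence}\label{sec:exist}

\subsection{Setup}

\begin{Assumption}\label{ass}
The coefficients $\sigma,f_1,f_2$ belong to $C_b^2(\R^2)$, and $\cU\ne\emptyset$. The initial law has a density $\rho_0\in L^2(\R^2)$. The functions $g,g_0\in C_b(\R^2)$ are nonnegative, and $h\colon\R\to\R$ is convex.
\end{Assumption}

Adding a constant to $h$ does not change the minimizers. We therefore assume throughout that
\[
 \min_{[\gamma_1,\gamma_2]}h=h(\bar u)=0\quad\text{for some }\bar u\in[\gamma_1,\gamma_2].
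\]
The Fokker--Planck equation of \eqref{sde} is
\begin{equation}\label{fpe}
 \partial_t\rho+\Div(f\rho)=\partial_x^2(\sigma^2u\rho),\qquad\rho(0)=\rho_0.
\end{equation}
Put $N\rho=\partial_x(\sigma\rho)$. An \emph{energy solution} is a distributional solution of this initial value problem with $\rho,N\rho\in L^2((0,T)\times\R^2)$. We shall see that there is exactly one, denoted by $\rho^u$. By Theorem \ref{thm:super}, it gives the marginal densities of a weak solution of \eqref{sde}. As in \cite{DK}, we understand \eqref{oc_sde} as the problem
\begin{equation}\label{oc}
 \text{minimize }I(u)=\int_0^T\!\!\int_{\R^2}(g+h(u))\rho^u+\int_{\R^2}g_0\,\rho^u(T)\quad\text{over }u\in\cU.
\end{equation}

\subsection{Well-posedness of the state system \eqref{fpe}}

\begin{Lemma}\label{lem:lip}
If $0\le w\in L^\infty(\R)$ and $w''\le\gamma_3$, then $w$ has a Lipschitz representative with $|w'|^2\le2\gamma_3w$. Consequently, $Nu$ is bounded in $L^\infty$, uniformly in $u\in\cU$.
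\end{Lemma}

\begin{proof}
The function $w-\gamma_3x^2/2$ is concave. At each point of differentiability we thus have $0\le w(x+s)\le w(x)+w'(x)s+\gamma_3s^2/2$ for all $s$, which gives the first claim.

For a.e.\ $(t,y)$ this applies to $w=\sigma^2u$. Where $\sigma\ne0$, the $x$-derivative of $\sigma u=w/\sigma$ is bounded by $\sqrt{2\gamma_2\gamma_3}+\gamma_2\|\partial_x\sigma\|_\infty$. Since $\sigma u$ tends to zero at the zeros of $\sigma$, it is Lipschitz on the whole line with this constant.
\end{proof}

\begin{Proposition}\label{prop:wp}
Let $\sigma,f\in C_b^2$, $u\in\cU$ and $\rho_0\in L^2$. Then \eqref{fpe} has a unique energy solution. It belongs to $C([0,T];L^2)$ and satisfies
\begin{equation}\label{energy}
 \sup_{t\le T}\|\rho(t)\|_{L^2}^2+\int_0^T\|N\rho\|_{L^2}^2\,dt\le C\|\rho_0\|_{L^2}^2
\end{equation}
with $C$ independent of $u$. If also $0\le\rho_0\in L^1$, then $\rho\ge0$, mass is conserved, and the family $\{\rho^u(t)\colon u\in\cU,\ t\le T\}$ is tight.
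\end{Proposition}

\begin{proof}
Let $\rho$ be an energy solution. By Lemma \ref{lem:lip} and the product rule for $(\sigma u)(\sigma\rho)$,
\[
 \partial_t\rho+\Div(f\rho)=NG,\qquad G=uN\rho+(Nu)\rho\in L^2.
\]
Let the index $\delta$ denote mollification in space. Lemma \ref{lem:comm} gives $N\rho_\delta\to N\rho$ and $\partial_t\rho_\delta+\Div(f\rho_\delta)-NG_\delta\to0$ in $L^2((0,T)\times\R^2)$. The formal adjoint of $N$ is $-N+\partial_x\sigma$. Testing the difference of two mollified equations with $\rho_\delta-\rho_{\delta'}$ therefore shows that $\rho_\delta$ converges in $C([0,T];L^2)$. Testing with $\rho_\delta$ gives, in the limit,
\begin{align*}
 \frac12\frac{d}{dt}\|\rho\|_{L^2}^2&=-\frac12\int\rho^2\Div f-\int G\,(N\rho-\rho\,\partial_x\sigma)\\
 &\le-\frac{\gamma_1}{2}\|N\rho\|_{L^2}^2+C\|\rho\|_{L^2}^2.
\end{align*}
This proves \eqref{energy} and uniqueness.

For existence, add $\delta\Delta\rho$ to the right-hand side of \eqref{fpe}. By Lemma \ref{lem:lip}, the result is a uniformly parabolic equation in divergence form with bounded coefficients. Lions' theorem \cite[Theorem 10.9]{Br} provides a solution in $L^2(0,T;H^1)$, which is nonnegative if $\rho_0$ is. Estimate \eqref{energy} holds uniformly in $\delta$, so a weak limit is an energy solution.

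The generator has bounded coefficients. Testing with $\exp(-\sqrt{1+(x^2+y^2)/n^2})$ and letting $n\to\infty$ thus shows that mass is conserved. Testing with a cutoff function then gives $\int_{B_{2n}^c}\rho(t)\le\int_{B_n^c}\rho_0+C/n$, which is tightness.
\end{proof}

\subsection{Existence of an optimal controller}

\begin{Theorem}\label{thm:exist}
Under Assumption \ref{ass}, problem \eqref{oc} has a solution in each of the following cases:
\begin{enumerate}
\item[(a)] $\partial_xf_2\ne0$ a.e.\ on $\{\sigma\ne0\}$;
\item[(b)] $\partial_xf_2\equiv0$.
\end{enumerate}
In particular, it has a solution whenever $f_2$ is real analytic.
\end{Theorem}

We need two lemmas.

\begin{Lemma}\label{lem:lsc}
Let $u_n\in\cU$ converge weak* to $u$, and suppose that $\rho^{u_n}$ converges a.e.\ on $(0,T)\times\{\sigma\ne0\}$. Put $u^*=u$ where $\sigma\ne0$ and $u^*=\bar u$ elsewhere. Then $u^*\in\cU$ and $I(u^*)\le\liminf I(u_n)$.
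\end{Lemma}

\begin{proof}
The constraints are weak* closed and $\sigma^2u^*=\sigma^2u$, so $u^*\in\cU$. Write $\rho_n=\rho^{u_n}$ and pass to a subsequence realizing the lower limit. By \eqref{energy} and the equation, we may assume that $\rho_n(t)\rightharpoonup\rho(t)$ in $L^2$ for every $t$. Vitali's theorem gives $\rho_n\to\rho$ in $L^1$ on bounded subsets of $(0,T)\times\{\sigma\ne0\}$. Hence $\sigma^2u_n\rho_n\to\sigma^2u^*\rho$ in distributions, and $\rho=\rho^{u^*}$.

The terms containing $g$ and $g_0$ converge by tightness. For bounded measurable $B\subset(0,T)\times\{\sigma\ne0\}$, convexity gives
\[
 \liminf\int_Bh(u_n)\rho_n=\liminf\int_Bh(u_n)\rho\ge\int_Bh(u^*)\rho.
\]
Since $h(u_n)\ge0$, and $h(u^*)=0$ where $\sigma=0$, the claim follows.
\end{proof}

\begin{Remark}\label{rem:1d}
Proposition \ref{prop:wp} and Lemma \ref{lem:lsc} hold with the same proofs when the variable $y$ is absent, also for continuous time-dependent coefficients that are bounded in $C_b^2(\R)$. In that case, \eqref{energy} and the Aubin--Lions lemma always provide a subsequence that converges a.e.\ on $\{\sigma\neq0\}$.
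\end{Remark}

\begin{Lemma}\label{lem:hypo}
The set $\{\rho^u\colon u\in\cU\}$ is precompact in $L^2_{\rm loc}((0,T)\times\{\sigma\,\partial_xf_2\ne0\})$.
\end{Lemma}

\begin{proof}
Near a point where $\sigma\,\partial_xf_2\neq0$, use $(v,y)=(f_2(x,y),y)$ as coordinates. Let $F(t,v,y)=\kappa\rho^u/|\partial_xf_2|$, where $\kappa$ is a cutoff function in time and space with small support. Changing variables in the weak form of \eqref{fpe} gives
\[
 (\partial_t+v\partial_y)F=\partial_vA+B.
\]
By \eqref{energy}, the functions $F,\partial_vF,A,B$ are bounded in $L^2(\R^3)$ uniformly in $u$. They are supported in a fixed compact set.

Take the Fourier transform in $(t,y)$, with dual variables $(\tau,\eta)$, and let $|\eta|\ge1$. Put $v_0=-\tau/\eta$ and $e=\|\hat F\|_{H^1_v}^2+\|\hat A\|_{L^2_v}^2+\|\hat B\|_{L^2_v}^2$. Testing with $\tanh(v-v_0)\overline{\hat F}$ yields
\[
 |\eta|\int(v-v_0)\tanh(v-v_0)|\hat F|^2dv\le Ce.
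\]
We use this where $|v-v_0|>|\eta|^{-1/3}$, and the bound $\|\hat F\|_{L^\infty_v}^2\le Ce$ elsewhere. The result is $\|\hat F\|_{L^2_v}^2\le C|\eta|^{-1/3}e$. Thus $F$ is bounded in $L^2(\R;H^{1/6}(\R^2))$. Since $\partial_tF$ is bounded in $L^2(\R;H^{-1}(\R^2))$, the Aubin--Lions lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Let $(u_n)$ be a minimizing sequence. In case (a), Lemma \ref{lem:hypo} gives a subsequence to which Lemma \ref{lem:lsc} applies.

In case (b), let $Y_t(r)$ be the flow of $f_2=f_2(y)$ and put $u^r(t,x)=u(t,x,Y_t(r))$. For each $r$, consider the one-dimensional problem with coefficients and costs evaluated at $y=Y_t(r)$ and with initial datum $\rho_0(\cdot,r)$. Denote its admissible set by $\cU_r$ and its cost by $I_r$. Then $u\in\cU$ if and only if $u^r\in\cU_r$ for a.e.\ $r$. Testing \eqref{fpe} with products $\psi(t,x)\kappa(Y_t^{-1}(y))$ shows that, for a.e.\ $r$, the corresponding energy solution is $\rho^u(t,x,Y_t(r))\partial_rY_t(r)$. Hence
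\[
 I(u)=\int I_r(u^r)\,dr.
\]

Let $\ell(r)=\liminf_nI_r(u_n^r)$, so that $\int\ell\le\inf I$ by Fatou's lemma. Choose a subsequence, depending measurably on $r$, that realizes $\ell(r)$. Let $(\psi_j)$ be dense in $L^1((0,T)\times\R)$. Refine the subsequence successively, again measurably in $r$, so that each $\int u_n^r\psi_j$ converges to its lower limit. The diagonal sequence converges weak* to some $u^r$, which is weak* measurable in $r$ and so has a jointly measurable version. Replace it by $\bar u$ where $\sigma=0$. By Remark \ref{rem:1d}, we then have $u^r\in\cU_r$ and $I_r(u^r)\le\ell(r)$ for a.e.\ $r$. The resulting controller is optimal.

Finally, a real analytic function $\partial_xf_2$ either vanishes identically or vanishes only on a null set.
\end{proof}

\section{Smooth coefficients: A problem without optimal controller}\label{sec:counter}

\subsection{Setup}

\begin{Theorem}\label{thm:main}
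Let $T>0$, $0<\gamma_1<\gamma_2$ and $\gamma_3\ge0$. Let $h\colon\R\to\R$ be convex and $g=0$. There are $\sigma,f\in C_b^\infty$, a probability density $\rho_0$ in the Schwartz class, a positive function $g_*\in C_b^\infty(\R^2)$ and $\eps>0$ with the following properties. The set $\cU$ contains all constants in $[\gamma_1,\gamma_2]$. For every Lipschitz function $g_0\ge0$ with $\|g_0-g_*\|_\infty\le\eps$, problem \eqref{oc} has no solution.
\end{Theorem}

We begin with the data.

\emph{Volatility.} Fix a function $\alpha$ that is positive on $(0,1)$ and zero elsewhere, such that $\sqrt\alpha\in C^\infty(\R)$, $\alpha(s)=\alpha(1-s)$, $\int\alpha=1$ and
\begin{equation}\label{alpha}
 A(s):=\int_s^1\alpha=\exp\big(-(1-s)^{-1/4}\big)\quad\text{for $s<1$ close to $1$}.
\end{equation}
Put $\sigma(x,y)=\sqrt{\alpha(y)}+\sqrt{\alpha(y-2)}$. Thus the noise acts in the strips $0<y<1$ and $2<y<3$.

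\emph{Drift.} Let $\Theta$ be smooth and nondecreasing, with $\Theta=0$ on $(-\infty,1]$ and $\Theta=1$ on $[2,\infty)$. Put
\[
 f_1=0,\qquad f_2(x,y)=\frac1{1+\Theta'(y)\phi(x)},\qquad
 \phi(x)=\begin{cases}e^{-1/x},&x>0,\\0,&x\le0.\end{cases}
\]
Crossing the strip $1<y<2$ then takes the time $1+\phi(x)$.

\emph{Initial density and terminal cost.} Fix $R>3$ with $(R-1)^2>4+4\gamma_2$ and let $\Lambda=[1,R]$. Let $m\in C_c^\infty((0,R+1))$ be a probability density equal to a constant $m_0>0$ on $\Lambda$. Put
\[
 \rho_0(x,y)=m(-y)\Gamma_1(x+b-y),\qquad g_*(x,y)=\Gamma_1(x+b),\qquad\eps=e^{-b^2}.
\]
The number $b\ge1$ will be fixed in Lemma \ref{lem:wells}, depending only on $\gamma_1,\gamma_2,\alpha,R,m$. We write $C_0$ for constants that depend only on these five objects.

The time change $t\mapsto\lambda t$ turns the problem with data $(\sqrt\lambda\sigma,\lambda f,T,\gamma_3,h)$ into the one with data $(\sigma,f,\lambda T,\gamma_3/\lambda,h/\lambda)$. Since $\lambda$ may be taken large, it suffices to prove nonexistence for the coefficients above when
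\begin{equation}\label{small}
 T\ge R+5,\qquad\gamma_3\le\eps^2,\qquad0\le h\le\eps\text{ on }[\gamma_1,\gamma_2],\qquad\|g_0-g_*\|_\infty\le\eps.
\end{equation}
We assume this from now on.

\subsection{Solution of the state system}

Let
\[
 \cS=\{\mu\in L^\infty((0,1)\times\R)\colon\gamma_1\le\mu\le\gamma_2,\ \partial_x^2(\alpha(s)\mu(s,x))\le\gamma_3\}.
\]
We always use representatives that are continuous in $x$. For $w=\alpha\mu$, Lemma \ref{lem:lip} gives
\begin{equation}\label{wlip}
 |\partial_xw|\le C_0\eps\sqrt\alpha,\qquad|\partial_x\sqrt{2w}|\le\eps.
\end{equation}
A \emph{strategy} is a pair $\nu=(\nu^1,\nu^2)\in\cS^2$, with one component for each noisy strip. We set
\[
 \theta_i(\nu)=\int_0^1\alpha(s)\nu^i(s,0)\,ds\in[\gamma_1,\gamma_2].
\]
For $r\in\R$, let $q$ be the energy solution (Remark \ref{rem:1d}) of
\begin{equation}\label{1d}
 \partial_sq=\partial_x^2(\alpha\nu^1q),\qquad q(0,x)=m(r)\Gamma_1(x+b+r).
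\end{equation}
Let $Z^x$ solve $dZ_s=\sqrt{2\alpha(s)\nu^2(s,Z_s)}\,dW_s$ with $Z_0=x$. By \eqref{wlip}, this SDE has a Lipschitz coefficient. Define
\begin{gather*}
 P_r^\nu(x)=q(1,x),\qquad K_r^\nu=\int_0^1\!\!\int_\R h(\nu^1)q\,dx\,ds,\\
 V_r^\nu(x)=\E\Big[g_0(Z_1^x,T-r)+\int_0^1h(\nu^2(s,Z_s^x))\,ds\Big].
\end{gather*}
Thus $P$ is the density leaving the first strip, and $V$ is the remaining cost on entering the second.

The constraint weakens as $\alpha\to0$, so we only obtain a logarithmic modulus of continuity for these functions. Put
\[
 \omega(\delta)=\big(\log(2+1/\delta)\big)^{-3/2},\qquad\text{so that}\qquad\int_0^1\frac{\omega(\delta)}\delta\,d\delta<\infty.
\]
The choice \eqref{alpha} serves to secure this Dini condition.

\begin{Lemma}\label{lem:est}
For all $\nu\in\cS^2$ and $r,r',x,x'\in\R$,
\begin{gather}
 0\le P_r^\nu(x)\le C_0e^{-|x+b|},\qquad0\le V_r^\nu(x)\le C_0,\qquad0\le K_r^\nu\le C_0\eps,\label{e1}\\
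 \begin{aligned}
 |P_r^\nu(x)-m(r)\Gamma_{1+\theta_1(\nu)}(x+b+r)|&\le C_0\eps(1+|x|),\\
 |V_r^\nu(x)-\Gamma_{1+\theta_2(\nu)}(x+b)|&\le C_0\eps(1+|x|).
 \end{aligned}\label{e2}
\end{gather}
Moreover, with $C$ depending also on $h$ and $g_0$,
\begin{gather}
 |P_r^\nu(x)-P_r^\nu(x')|+|V_r^\nu(x)-V_r^\nu(x')|\le C\omega(|x-x'|),\label{e3}\\
 e^{|x+b|}|P_r^\nu(x)-P_{r'}^\nu(x)|+|V_r^\nu(x)-V_{r'}^\nu(x)|+|K_r^\nu-K_{r'}^\nu|\le C|r-r'|.\label{e4}
\end{gather}
\end{Lemma}

\begin{proof}
\emph{Upper bounds.} Let $w=\alpha\nu^1$ and $\psi=Me^{C_0s}/\cosh(x+b)$. Since $|\partial_x\psi|,|\partial_x^2\psi|\le\psi$, we have, for suitable $C_0$,
\[
 \partial_x^2(w\psi)\le(\gamma_3+2|\partial_xw|+w)\psi\le\partial_s\psi.
\]
Testing with $e=(q-\psi)_+$ and using Lemma \ref{lem:lip} gives
\[
 \frac12\frac d{ds}\|e\|_{L^2}^2\le-\int\big(w|\partial_xe|^2+e\,\partial_xw\,\partial_xe\big)dx\le\frac{\gamma_3}2\|e\|_{L^2}^2.
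\]
So $q(0)\le\psi(0)$ implies $q\le\psi$. The initial datum in \eqref{1d} and its $r$-derivative are bounded in absolute value by $C_0/\cosh(x+b)$. By linearity, we obtain the bounds on $P$ and $K$ in \eqref{e1} and \eqref{e4}. Those on $V$ follow from its definition.

\emph{The density.} Fix $x$ and put $\vartheta(s,x)=\int_s^1w(s',x)\,ds'$. By \eqref{wlip} and the Cauchy--Schwarz inequality,
\[
 \gamma_1A(s)\le\vartheta(s,x)\le\gamma_2A(s),\qquad|\partial_x\vartheta(s,x)|\le C_0\eps\sqrt{A(s)}.
\]
Test \eqref{1d} with $\Gamma_{\vartheta(s,x)+\delta}(\cdot-x)$ and let $\delta\to0$. For a.e.\ $x$ this gives
\begin{gather}
 q(1,x)=m(r)\Gamma_{1+\vartheta(0,x)}(x+b+r)+\int_0^1E(s,x)\,ds,\label{duhamel}\\
 E(s,x)=\int\Gamma''_{\vartheta(s,x)}(x'-x)\,\big(w(s,x')-w(s,x)\big)\,q(s,x')\,dx'.\notag
\end{gather}
Here $q\le C_0$, and $\int|x|^j|\Gamma_\theta^{(n)}|\,dx$ is a constant multiple of $\theta^{(j-n)/2}$. Hence
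\[
 |E|\le C_0\eps\sqrt{\alpha/A},\qquad|\partial_xE|\le C_0\eps\sqrt\alpha/A.
\]
In the second bound, the derivative falls on the argument of the kernel, on $\vartheta$ or on $w(s,x)$, and each of the three terms has the stated size.

Near $s=1$ we have $\sqrt{\alpha/A}=\frac12(1-s)^{-5/8}$, which is integrable. The bound on $E$ also holds with $\vartheta+\delta$ in place of $\vartheta$, and this justifies the limit $\delta\to0$. We define $P_r^\nu$ everywhere by \eqref{duhamel}. As $|\vartheta(0,x)-\theta_1(\nu)|\le C_0\eps|x|$, the first line of \eqref{e2} follows.

Now let $\delta=|x-x'|$ be small. Splitting according to whether $A\le\delta$, that is, whether $1-s\le(\log(1/\delta))^{-4}$, we find
\[
 \int_0^1|E(s,x)-E(s,x')|\,ds\le C_0\int_0^1\sqrt{\frac\alpha A}\,\min\Big\{1,\frac\delta{\sqrt A}\Big\}ds
 \le C_0\Big(\log\frac1\delta\Big)^{-3/2}+C_0\sqrt\delta.
\]
The first term in \eqref{duhamel} is uniformly Lipschitz, so \eqref{e3} holds for $P$.

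\emph{The remaining cost.} Let now $w=\alpha\nu^2$. By \eqref{wlip} and It\^o's isometry, $Z_1^x$ is within $C_0\eps$ in $L^2$ of $x+\int_0^1\sqrt{2w(s,x)}\,dW_s$. This variable is Gaussian, and its variance differs from $2\theta_2(\nu)$ by at most $C_0\eps|x|$. Together with \eqref{small}, this gives the second line of \eqref{e2}.

Finally, $\E|Z_s^x-Z_s^{x'}|\le C_0\delta$ and $|\partial_x\nu^2|\le C_0/\sqrt\alpha$. Since $h$ is Lipschitz on $[\gamma_1,\gamma_2]$,
\[
 |V_r^\nu(x)-V_r^\nu(x')|\le C\delta+C\int_0^1\min\{1,\delta/\sqrt\alpha\}\,ds\le C\sqrt\delta+C\,|\{s\in(0,1)\colon\alpha(s)<\delta\}|.
\]
By \eqref{alpha} and symmetry, the last set has measure at most $2(\log(1/\delta))^{-4}$ for small $\delta$.
\end{proof}

If $\tilde q$ is a nonnegative energy solution of $\partial_s\tilde q=\partial_x^2(\alpha\nu^2\tilde q)$ with integrable initial datum, then Theorem \ref{thm:super} and uniqueness for the SDE give
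\begin{equation}\label{dual}
 \int g_0(x,T-r)\tilde q(1,x)\,dx+\int_0^1\!\!\int h(\nu^2)\tilde q\,dx\,ds=\int\tilde q(0,x)V_r^\nu(x)\,dx.
\end{equation}
Give $\cS^2$ the $L^1_{\rm loc}$ topology. By \eqref{energy} and uniqueness, solutions depend weakly continuously on $\nu$ at each time. In view of \eqref{e3}, \eqref{e4} and \eqref{dual}, the functions $P,V,K$ are therefore jointly continuous in $(r,\nu,x)$. This ensures measurability in what follows.

For a Borel family $(\nu_r)_{r\in\R}$ of strategies, we abbreviate $P_r=P_r^{\nu_r}$, $V_r=V_r^{\nu_r}$ and $K_r=K_r^{\nu_r}$, and we put
\begin{equation}\label{reduced}
 \cJ((\nu_r))=\int_\R\Big[K_r+\int_\R P_r(x)\,V_{r+\phi(x)}(x)\,dx\Big]dr.
\end{equation}

\begin{Lemma}\label{lem:reduce}
If \eqref{oc} has a solution, then $\cJ$ has a minimizer.
\end{Lemma}

\begin{proof}
Given $u\in\cU$, put
\[
 \nu_r^1(s,x)=u(r+s,x,s),\qquad\nu_r^2(s,x)=u(r+2+s,x,2+s),\qquad0<r<R+2.
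\]
Other values of $r$ do not contribute to \eqref{reduced}. After a change on a null set, this is a Borel family of strategies. Conversely, the constraint involves only $x$-derivatives, so every Borel family arises from some $u\in\cU$ with $u=\bar u$ on $\{\sigma=0\}$.

For $j(y,r,x)=f_2(x,y)\rho(r+y,x,y)$, equation \eqref{fpe} reads
\[
 \partial_yj+\Theta'(y)\phi(x)\partial_rj=\partial_x^2(\sigma^2uj).
\]
We solve it strip by strip:
\begin{itemize}
\item for $y\le0$, let $j=\rho_0(x,-r)$;
\item for $0\le y\le1$, let $j$ solve \eqref{1d} with $\nu=\nu_r$;
\item for $1\le y\le2$, let $j=P_{r-\Theta(y)\phi(x)}(x)$;
\item for $2\le y\le3$, solve the equation with control $\nu_r^2$ and initial datum $P_{r-\phi(x)}(x)$;
\item for $y\ge3$, let $j$ be independent of $y$.
\end{itemize}
The function $j$ is continuous in $y$ with values in $L^2(dr\,dx)$, so no interface terms arise. It is bounded by $C_0e^{-|x+b|}$, its support in $r$ is a compact subset of $(0,R+2)$, and $\sigma\partial_xj\in L^2$. Hence it defines the energy solution $\rho^u$.

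Since $T\ge R+5$, we have $\rho^u(T,x,T-r)=j(3,r,x)$. Identity \eqref{dual} now yields
\[
 I(u)=\cJ((\nu_r))+\int_0^T\!\!\int_{\{\sigma=0\}}h(u)\rho^u.
\]
The last term is nonnegative, and it vanishes if $u=\bar u$ on $\{\sigma=0\}$.
\end{proof}

\subsection{Nonexistence of an optimal controller}

Suppose that $(\nu_r)$ minimizes $\cJ$. We study the bounded Borel functions
\[
 p(r)=P_r(0),\qquad v(r)=V_r(0),
\]
which are the density and the remaining cost at the edge of the plateau of $\phi$. We shall prove incompatible lower and upper bounds for their covariance on short intervals. Both come from a minimum principle for
\[
 H_r(\nu)=K_r^\nu+\int_{-\infty}^0P_r^\nu V_r^\nu\,dx+\int_0^\infty\big[P_r^\nu(x)V_{r+\phi(x)}(x)+P_{r-\phi(x)}(x)V_r^\nu(x)\big]dx.
\]

\begin{Lemma}\label{lem:spike}
For each $\nu\in\cS^2$, we have $H_r(\nu_r)\le H_r(\nu)$ for a.e.\ $r\in\Lambda$. Consequently, $H_r(\nu_r)\le H_r(\nu_{r'})$ for a.e.\ $(r,r')\in\Lambda^2$.
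\end{Lemma}

\begin{proof}
Replace $\nu_r$ by $\nu$ for $r$ in a short interval $J\subset\Lambda$. Then $\cJ$ changes by $\int_J(H_r(\nu)-H_r(\nu_r))\,dr$ plus a cross term. The cross term is the integral of a bounded function over those $(r,x)$ with $x>0$ for which both $r$ and $r+\phi(x)$ lie in $J$. It is therefore $O(|J|/\log(1/|J|))=o(|J|)$. Lebesgue's differentiation theorem gives the first claim, and Fubini's theorem gives the second.
\end{proof}

\subsubsection{Lower bound}

\begin{Lemma}\label{lem:wells}
Let $b$ be large enough, depending only on $\gamma_1,\gamma_2,\alpha,R,m$. Then there are $c>0$ and arbitrarily short intervals $J\subset\Lambda$ with $\Cov_J(p,v)\ge c$.
\end{Lemma}

\begin{proof}
Let $r\in\Lambda$. By \eqref{e1}, $H_r(\nu)$ differs from $\int_\R P_r^\nu V_r^\nu\,dx$ by at most $C_0e^{-b}$. Let $\bar P,\bar V$ be the Gaussian terms in \eqref{e2}, and write $PV-\bar P\bar V=P(V-\bar V)+(P-\bar P)\bar V$. Since $P$ and $\bar V$ are at most $C_0e^{-|x+b|}$, we obtain
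\[
 \big|H_r(\nu)-m_0\Gamma_{2+\theta_1(\nu)+\theta_2(\nu)}(r)\big|\le C_0(e^{-b}+\eps b)\le C_0e^{-b}.
\]
Put $\theta=\theta_1(\nu_r)+\theta_2(\nu_r)\in[2\gamma_1,2\gamma_2]$. Lemma \ref{lem:spike}, applied to the constant strategies $(\gamma_1,\gamma_1)$ and $(\gamma_2,\gamma_2)$, gives
\begin{equation}\label{near}
 \log\Gamma_{2+\theta}(r)\le\min_{i=1,2}\log\Gamma_{2+2\gamma_i}(r)+C_0e^{-b}\quad\text{for a.e. }r\in\Lambda.
\end{equation}
In the variable $\zeta=1/(2+\theta)$, the left-hand side equals $\frac12\log\zeta-r^2\zeta/4$ plus a constant. Its second derivative is at most $-2$. Hence it exceeds the minimum in \eqref{near} by at least $(\zeta_1-\zeta)(\zeta-\zeta_2)$, where $\zeta_i=1/(2+2\gamma_i)$. It follows that $\theta$ is within $C_0e^{-b}$ of $2\gamma_1$ or of $2\gamma_2$. For large $b$, the interval $\Lambda$ therefore splits, up to a null set, into measurable sets $\Lambda_1,\Lambda_2$ such that
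\[
 |\theta_1(\nu_r)-\gamma_i|+|\theta_2(\nu_r)-\gamma_i|\le C_0e^{-b}\quad\text{on }\Lambda_i.
\]

We have $\partial_t\log\Gamma_t(r)=(r^2-2t)/(4t^2)$. For $t\in[2+2\gamma_1,2+2\gamma_2]$, this is negative when $r\in[1,2]$ and positive when $r\in[R-1,R]$. By \eqref{near}, for large $b$ and up to null sets,
\begin{equation}\label{phases}
 [1,2]\subset\Lambda_2,\qquad[R-1,R]\subset\Lambda_1.
\end{equation}

Next, use \eqref{e2} at $x=0$. As $b\to\infty$, uniformly on $\Lambda_i$,
\[
 p(r)=m_0\Gamma_{1+\gamma_i}(b+r)(1+o(1)),\qquad v(r)=\Gamma_{1+\gamma_i}(b)(1+o(1)).
\]
Indeed, the errors in $\theta_1,\theta_2$ change the logarithms of the Gaussians by at most $C_0b^2e^{-b}$, and $\eps=e^{-b^2}$ is negligible compared with their values. The values for $i=1$ are in turn negligible compared with those for $i=2$. Put $p_*(r)=m_0\Gamma_{1+\gamma_2}(b+r)$ and $v_*=\Gamma_{1+\gamma_2}(b)$. We fix $b$ so large that
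\[
 |p/p_*-\mathbf 1_{\Lambda_2}|\le\tfrac1{10},\qquad|v/v_*-\mathbf 1_{\Lambda_2}|\le\tfrac1{10}\quad\text{a.e. on }\Lambda.
\]

Let $0<L<1$ and slide an interval of length $L$ across $\Lambda$. By \eqref{phases} and continuity, some position $J$ satisfies $|J\cap\Lambda_2|=L/2$. On this interval,
\[
 \Cov_J(p/p_*,v/v_*)\ge\tfrac14-2\cdot\tfrac12\cdot\tfrac1{10}-\tfrac1{100}>\tfrac18.
\]
Since $p_*$ is positive and Lipschitz on $\Lambda$, we conclude that $\Cov_J(p,v)\ge\frac18v_*\min_\Lambda p_*-CL$.
\end{proof}

\subsubsection{Upper bound}

From now on, constants may depend on all the data. On $(0,1)$, the inverse of $\phi$ and its derivative are
\[
 \chi(z)=\frac1{\log(1/z)},\qquad k(z)=\chi'(z)=\frac1{z\log^2z}.
\]
The function $k$ decreases on $(0,e^{-2}]$ and increases on $[e^{-2},1)$. We shall also use $\phi(x)=x^2\phi'(x)$. Put
\begin{align*}
 D(r,r',z)={}&(p(r)-p(r'))(v(r+z)-v(r'+z))\\
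 &+(v(r)-v(r'))(p(r-z)-p(r'-z)).
\end{align*}

\begin{Lemma}\label{lem:pair}
There is $\xi_*\in(0,\frac12)$ such that, for a.e.\ $(r,r')\in\Lambda^2$ and every $\xi\in(0,\xi_*]$ with $|r-r'|\le\phi(\xi)$,
\begin{equation}\label{pair}
 \int_0^\xi D(r,r',\phi(x))\,dx\le C\xi\,\omega(\xi).
\end{equation}
\end{Lemma}

\begin{proof}
Add the inequalities $H_r(\nu_r)\le H_r(\nu_{r'})$ and $H_{r'}(\nu_{r'})\le H_{r'}(\nu_r)$. By \eqref{e4}, the terms $K$ and the integrals over $x<0$ cancel up to $O(|r-r'|)$, and we are left with
\begin{equation}\label{swap}
 \int_0^\infty\big[(P_r-P_{r'})(V_{r+\phi}-V_{r'+\phi})+(V_r-V_{r'})(P_{r-\phi}-P_{r'-\phi})\big]dx\le C|r-r'|.
\end{equation}
Here all functions, including $\phi$, are evaluated at $x$. By \eqref{e3}, the integral over $(0,\xi)$ differs from the left-hand side of \eqref{pair} by at most $C\xi\omega(\xi)$. Since $\phi(\xi)+\xi^{5/4}\le C\xi\omega(\xi)$, it remains to show that the integral over $(\xi,\infty)$ is $O(\xi^{5/4})$.

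Let $\ell=\phi(\xi)$ and assume by symmetry that $\tau=r'-r\in[0,\ell]$. Let $\Psi(z,x)$ be either $(P_r-P_{r'})(x)V_{r+z}(x)$ or $(V_r-V_{r'})(x)P_{r'-z}(x)$. In both cases $|\Psi|\le Ce^{-x}$, and $\Psi$ has modulus of continuity $C\omega$ in $x$, uniformly in $z$. We claim that
\begin{equation}\label{tail}
 \Big|\int_\xi^\infty\big[\Psi(\phi(x),x)-\Psi(\phi(x)+\tau,x)\big]dx\Big|\le C\xi^{5/4}.
\end{equation}

The range $x>\xi^{-1/4}$ contributes at most $C\exp(-\xi^{-1/4})$. Put $z_1=\phi(\xi^{-1/4})$. For small $\xi$,
\[
 k(z_1+\ell)\le C\xi^{-1/2}\le k(\sqrt\ell)=4\xi^2/\sqrt\ell\le k(\ell)=\xi^2/\ell.
\]
So the supremum and the total variation of $k$ on $[\ell,z_1+\ell]$ are at most $2\xi^2/\ell$. On the range $\xi<x<\xi^{-1/4}$, substitute $\phi(x)=z+\tau$ in the first term of \eqref{tail} and $\phi(x)=z$ in the second. The mismatch of the endpoints and that of the Jacobians each cost at most $C\tau\xi^2/\ell\le C\xi^2$. What remains is bounded by
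\[
 C\int_\ell^{z_1}\omega\big(\chi(z+\tau)-\chi(z)\big)\,k(z)\,dz.
\]
For $z\le\sqrt\ell$, we have $k(z)\le4\xi^2/z$ and $\chi(z+\tau)-\chi(z)\le\ell/z$. This part of the integral is at most $4\xi^2\int_0^1\omega(s)s^{-1}ds$. For $z\ge\sqrt\ell$, we have $\chi(z+\tau)-\chi(z)\le\sqrt\ell$. That part is at most $\omega(\sqrt\ell)\,\xi^{-1/4}\le C\xi^{5/4}$. This proves \eqref{tail}.
\end{proof}

The set $\Lambda_2$ is only known to be measurable, so we cannot simply test \eqref{pair} across a jump. Instead we combine these inequalities over all scales, with weights that invert convolution by $k$ up to a small error.

\begin{Lemma}\label{lem:cov}
Let $J\subset\Lambda$ be an interval of length $L=\phi(\xi_0)$, where $0<\xi_0\le\xi_*$. Then
\[
 \Cov_J(p,v)\le C\Big(\xi_0+\omega(\xi_0)+\int_0^{\xi_0}\frac{\omega(\xi)}\xi\,d\xi\Big).
\]
\end{Lemma}

\begin{proof}
Put $\tilde p=(p-p_J)\mathbf 1_J$, $\tilde v=(v-v_J)\mathbf 1_J$ and
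\[
 Q(z)=\frac1L\int_\R\tilde p(r)\tilde v(r+z)\,dr=\int_\R e^{i\eta z}S(\eta)\,d\eta.
\]
Then $Q(0)=\Cov_J(p,v)$, and Plancherel's theorem gives $\|S\|_{L^1}\le\|\tilde p\|_{L^2}\|\tilde v\|_{L^2}/L\le C$. Define $\tilde D$ like $D$, with $\tilde p,\tilde v$ in place of $p,v$. The two agree whenever $r,r',r\pm z,r'\pm z$ all lie in $J$.

\emph{Step 1: The largest scale.} The mean of $\tilde D(\cdot,\cdot,z)$ over $J^2$ is $4Q(z)$, and it differs from the mean of $D(\cdot,\cdot,z)$ by at most $Cz/L$. Also, $\int_0^{\xi_0}\phi\,dx\le\xi_0^2L$. Averaging \eqref{pair} with $\xi=\xi_0$ over $J^2$ thus gives
\begin{equation}\label{top}
 \frac1{\xi_0}\int_0^{\xi_0}Q(\phi(x))\,dx\le C\omega(\xi_0)+C\xi_0.
\end{equation}

\emph{Step 2: Smaller scales.} Let $\xi<\xi_0$ and $\tau=\phi(\xi)$. We have
\[
 \frac1L\int_\R\tilde D(r,r+\tau,z)\,dr=4Q(z)-2Q(z+\tau)-2Q(z-\tau).
\]
For $0\le z\le\tau$, the integrand equals $D(r,r+\tau,z)\mathbf 1_J(r)\mathbf 1_J(r+\tau)$ outside a set of measure at most $C\tau$. Integrating \eqref{pair} along $r'=r+\tau$ therefore gives, for a.e.\ $\xi<\xi_0$,
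\begin{equation}\label{lower}
 \int_0^\xi\Big[Q(\phi(x))-\frac{Q(\phi(x)+\tau)+Q(\phi(x)-\tau)}2\Big]dx\le C\xi\omega(\xi)+C\xi\frac{\phi(\xi)}L.
\end{equation}
Integrate \eqref{lower} against $\xi^{-2}d\xi$ on $(0,\xi_0)$ and add \eqref{top}. Since $\int_0^{\xi_0}\xi^{-1}\phi(\xi)\,d\xi\le\xi_0L$, we obtain
\begin{equation}\label{mult}
 \int_\R M(\eta)S(\eta)\,d\eta\le C\Big(\xi_0+\omega(\xi_0)+\int_0^{\xi_0}\frac{\omega(\xi)}\xi\,d\xi\Big).
\end{equation}
The left-hand side is real, and
\[
 M(\eta)=\frac{B(\xi_0)}{\xi_0}+\int_0^{\xi_0}\big(1-\cos(\eta\phi(\xi))\big)B(\xi)\frac{d\xi}{\xi^2},\qquad B(\xi)=\int_0^\xi e^{i\eta\phi(x)}dx.
\]
The estimates of the next step also bound the integral of the absolute value of this integrand, uniformly in $\eta$. This justifies the use of Fubini's theorem.

\emph{Step 3: The multiplier.} We show that
\begin{equation}\label{one}
 |M(\eta)-1|\le C\xi_0\quad\text{for all }\eta\neq0.
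\end{equation}
Define $\xi_1\in(0,\xi_0]$ by $\phi(\xi_1)=\min\{L,1/|\eta|\}$. Since $|B(\xi)|\le\xi$, the range $\xi<\xi_1$ contributes at most $\int_0^{\xi_1}|\eta|\,\xi\phi'(\xi)\,d\xi\le\xi_1$ to the integral in $M$. Moreover,
\[
 |B(\xi_1)-\xi_1|\le|\eta|\int_0^{\xi_1}\phi\,dx\le\xi_1^2.
\]
If $\xi_1=\xi_0$, this proves \eqref{one}.

Otherwise $\phi(\xi_1)=1/|\eta|$. As $k$ decreases on $(0,L]$, integration by parts gives, for $\xi_1\le\xi\le\xi_0$,
\[
 |B(\xi)-B(\xi_1)|=\Big|\int_{1/|\eta|}^{\phi(\xi)}e^{i\eta z}k(z)\,dz\Big|\le\frac{2k(1/|\eta|)}{|\eta|}=2\xi_1^2.
\]
Thus $B(\xi)=\xi_1+O(\xi_1^2)$ on this range. Furthermore,
\[
 \int_{\xi_1}^{\xi_0}\big(1-\cos(\eta\phi(\xi))\big)\frac{d\xi}{\xi^2}
 =\frac1{\xi_1}-\frac1{\xi_0}-\int_{1/|\eta|}^L\frac{\cos(\eta z)}z\,dz=\frac1{\xi_1}-\frac1{\xi_0}+O(1).
\]
Altogether,
\[
 M(\eta)=\frac{\xi_1}{\xi_0}+\xi_1\Big(\frac1{\xi_1}-\frac1{\xi_0}\Big)+O(\xi_1)=1+O(\xi_1),
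\]
which is \eqref{one}.

Consequently $Q(0)=\int S=\int MS+O(\xi_0)$, and \eqref{mult} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $b$ as in Lemma \ref{lem:wells} and rescale time so that \eqref{small} holds. Constant controllers are admissible because $\sigma$ does not depend on $x$. If \eqref{oc} had a solution, then $\cJ$ would have a minimizer by Lemma \ref{lem:reduce}. Lemma \ref{lem:wells} would give arbitrarily short intervals $J$ with $\Cov_J(p,v)\ge c>0$. The upper bound in Lemma \ref{lem:cov} tends to zero with $|J|$, which is a contradiction.
\end{proof}

\begin{Remark}\label{rem:final}
\begin{enumerate}
\item[(i)] Dimension two is the smallest possible. In dimension one, Remark \ref{rem:1d} gives an optimal controller however $\sigma$ degenerates. For $d\ge3$, add coordinates with no drift and no noise, take a product initial density, and keep the same costs. The new cost is an average of planar costs, so the infimum is unchanged and is again not attained.
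\item[(ii)] The example is a limit of solvable problems in two ways. For every $\delta>0$, an optimal controller exists if $a$ is replaced by $a+\delta\,\mathrm{Id}$, by \cite[Theorem 2.5]{DK}. One also exists if $f_2$ is replaced by $f_2+\delta\tanh x$, by Theorem \ref{thm:exist}(a). Existence survives neither limit $\delta\to0$.
\item[(iii)] In the example, $\sigma$ vanishes on an open set. We do not know whether nonexistence can occur in the plane with $\sigma\equiv1$.
\end{enumerate}
\end{Remark}

\appendix
\section{Two classical results}

The first is Friedrichs' commutator lemma; see \cite[Lemma II.1]{DL}.

\begin{Lemma}\label{lem:comm}
Let $\beta$ be bounded and Lipschitz on $\R^d$, and let the index $\delta$ denote convolution with a standard mollifier. The operators $F\mapsto\partial_i\big((\beta F)_\delta-\beta F_\delta\big)$ are uniformly bounded on $L^2(\R^d)$ and converge strongly to zero as $\delta\to0$.
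\end{Lemma}

The second is the superposition principle; see \cite[Theorem 2.6]{Fi} and \cite[Theorem 2.5]{Tr}.

\begin{Theorem}\label{thm:super}
Consider an SDE on $\R^d$ with bounded Borel coefficients. Every narrowly continuous curve of probability measures that solves its Fokker--Planck equation in distributions is the curve of time marginals of a weak solution of the SDE.
\end{Theorem}

\end{document}
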